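# Subdiffusion in Epoch-Based Stochastic Gradient Descent: Weight Variances for Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drawing examples without replacement makes the noise of stochastic gradient descent (SGD) anti-correlated. For a quadratic loss with weight-independent noise, Kühn and Rosenow showed that this holds the weight variance in flat directions at the level accumulated in one epoch. We study how much of the effect survives for non-quadratic losses and weight-dependent noise. We assume smooth convex per-example losses, bounded gradients along the run, and a learning rate below a threshold that does not depend on the size of the dataset. Minibatches and heavy-ball momentum are allowed. We prove, in any dimension, that the run-to-run variance in every direction is at most a plateau plus a term proportional to the *square root* of the training time. With replacement, the growth can be linear. For minimal curvature $\mu>0$, the worst-case law $\mu^{-1}$ improves to $\mu^{-1/2}$. Two constructions, for batch size one without momentum, show that both terms are needed. In that setting the bound is optimal up to a logarithm if the product of learning rate, epoch length and maximal curvature is at most one. The square-root term is absent for additive Gaussian noise with the same autocorrelation.

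*Keywords*: Stochastic Gradient Descent, Random Reshuffling, Weight Variance, Concentration of Measure

## 1. Introduction

Stochastic gradient descent is usually run in epochs, with the training set reshuffled before each pass. Its fluctuations are usually modeled with independent noise [2]. In such models the weights diffuse freely along flat directions. Their variance grows linearly in time until the curvature stops it, at a level inversely proportional to that curvature.

Kühn and Rosenow [1] showed that epochs change this picture. At fixed weights the noise terms of one epoch sum to zero. For a quadratic loss with static noise, the variance in a flat direction therefore saturates after about one epoch, however small the curvature. They confirmed this in trained networks and argued that the anti-correlations suppress diffusion in flat directions. A reduced variance across independent runs has also been reported [3].

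The cancellation is exact only if the noise does not depend on the weights. In actual training every epoch leaves a random residue, and fresh shuffles produce fresh residues. One would therefore expect ordinary diffusion to return, with a smaller diffusion constant. The general bounds known to us are of this form.

In this work we show that ordinary diffusion does not return for smooth convex losses with bounded gradients. A residue can be created only by curvature, and the same curvature erases earlier residues. This balance is not strong enough to keep the variance bounded uniformly over such losses. It leads to a third kind of behavior, in which the worst-case variance grows like the square root of time.

### Our contributions

The first two results require convex per-example losses with curvature at most $\Lambda$, a learning rate $\eta\le(1-\beta)^2/(5\Lambda)$ for momentum $\beta$, and bounded gradients along the run.

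- We prove that the weights are a Lipschitz function of the times at which the examples are visited, up to a boundary term. The distance between schedules is *Euclidean*, and the constant does not grow with the number of epochs (Theorem 4.1).
- We deduce that every 1-Lipschitz function of the weights has variance $O(\sqrt T)$ after $T$ steps, with explicit dependence on the hyperparameters and a tail bound (Theorem 4.2). No quadratic approximation, static noise, commutation or stationarity is assumed.
- For batch size one, no momentum and $\eta N\Lambda\le1$, where $N$ is the (even) number of examples, we give a worst-case lower bound that matches up to a logarithm (Theorem 4.5). Additive Gaussian noise with the same covariance gives a bounded variance (Theorem 4.4). The autocorrelation alone therefore does not determine even the order of the weight variance.
- We show that a convex loss with a turning valley can exceed the one-epoch variance by a factor of order $\eta N\Lambda$, when this factor is large and fixed and $N\to\infty$ (Theorem 4.6). The height of our plateau is thus also optimal.

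## 2. Background

The training loss is $L(\theta)=\frac1N\sum_{n=1}^N l_n(\theta)$ with $\theta\in\mathbb R^d$. From a fixed $\theta_0$ and $v_0=0$, SGD with momentum $0\le\beta<1$ performs the updates

$$
g_k=\frac1S\sum_{n\in\mathcal B_k}\nabla l_n(\theta_{k-1}),\qquad v_k=\beta v_{k-1}-\eta g_k,\qquad \theta_k=\theta_{k-1}+v_k .
$$

An epoch consists of $M=N/S\ge2$ disjoint batches of size $S$. Training lasts $E$ epochs, or $T=EM$ steps. We write $\tilde\eta=\eta/(1-\beta)$.

A *visit* is a pair $i=(e,n)$ of an epoch and an example, and $\tau_i$ is the step at which it takes place. The *schedule* is $\tau=(\tau_1,\dots,\tau_E)$, where $\tau_e=(\tau_{(e,n)})_{n\le N}$. Under reshuffling the $\tau_e$ are independent and uniformly distributed.

Our variances are taken over the schedule at a fixed step $k$. In [1] they are taken along one infinite run. After averaging over the position within an epoch, the two notions agree in any stationary state with constant mean, such as the one studied there.

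Throughout, $|\cdot|$ is the Euclidean norm. The letters $K$ and $c$ denote positive absolute constants whose values may change.

## 3. Related Work

### 3.1 Weight fluctuations under reshuffling

Besides their exact result for static noise, Kühn and Rosenow [1] treat example-dependent Hessians in an approximate quadratic model. Ying et al. [4] and Emmanouilidis et al. [5] study the steady state at constant step size. Beneventano [6] computes the drift induced by reshuffling, and Perko [7] proposes a continuous-time model driven by Brownian bridges.

The optimization literature bounds the loss or the distance to the minimizer [8–11]. For $S=1$, $\beta=0$ and minimal curvature $\mu$, Mishchenko et al. [9] obtain a limiting mean squared distance of order $\eta^2N\Lambda G^2/\mu$, where $G$ bounds the gradients at the minimum. This controls the bias and the total variance, but it is linear in the relaxation time $1/(\eta\mu)$. Our bound concerns one observable at a time and grows as the square root of that time. We know of no earlier sublinear bound for general smooth convex losses.

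### 3.2 Stability and concentration

Hardt et al. [12] use the non-expansiveness of convex gradient steps to bound the effect of changing examples. Nagaraj et al. [8] apply this to coupled permutations. In these arguments the effects of separate changes add up, whereas in Theorem 4.1 their squares do. Ahn et al. [13] study run-to-run deviations for general inexact gradient oracles.

Our proof borrows several ideas. The replayed trajectory in Appendix A extends the auxiliary iterates of [9], which are built from gradients at the minimizer. The change of variables for momentum is standard [14]. Appendix B follows the sequential coupling method of Marton [15] and Talagrand [16]. It is classical that a Euclidean Lipschitz function of $n$ random signs can fluctuate on the scale $n^{1/4}$ [17]. Theorem 4.5 realizes this phenomenon within convex SGD.

## 4. Theory

We work under the following assumptions.

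**Assumption 1: Smooth convex losses.** Each $l_n$ is twice continuously differentiable with $\mu I\preceq\nabla^2l_n\preceq\Lambda I$, where $0\le\mu\le\Lambda$.

This covers a linearized network with squared error or cross-entropy, with or without weight decay. The value $\mu=0$ is allowed, and a minimizer need not exist.

**Assumption 2: Learning rate.** We have $\eta\Lambda\le(1-\beta)^2/5$.

**Assumption 3: Gradients along the run.** With probability at least $3/4$, all per-example gradients evaluated during the $E$ epochs have norm at most $G$.

For $G$-Lipschitz losses this holds for every $E$. The results involve three parameters:

$$
\sigma_0^2=\frac{\tilde\eta^2G^2M}{S},\qquad h=\tilde\eta M\Lambda,\qquad E_*=\min\Big\{E,\;1+\frac1{\tilde\eta\mu M}\Big\}.
$$

Here $\sigma_0^2$ is the scale of the variance accumulated in one epoch. The flat-direction variance of [1] is $\sigma_0^2/6$ when the minibatch noise in that direction has variance $G^2/S$. In terms of their crossover curvature $\lambda_{\rm cross}=3/(\tilde\eta M)$, we have $h=3\Lambda/\lambda_{\rm cross}$. Finally, $E_*$ is the number of epochs that the weights can remember.

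### 4.1 Dependence of the weights on the schedule

Consider two runs with different schedules. Comparing them step by step would pair the gradients of different examples. We compare them visit by visit instead, so that each difference of gradients belongs to a single convex function. Such a difference can be large only if it also dissipates the distance between the runs. What remains is a cost that is quadratic in the displacement of the visits.

For schedules $\tau$ and $\tau'$, let $s_j$ be the number of visits that have been made by step $j$ in exactly one of the two runs. Define

$$
\bar s_k^2=(1-\beta)\sum_{j=1}^k\beta^{k-j}s_j^2,\qquad q=1-\frac{\tilde\eta\mu}6,\qquad \omega_e=q^{M(E-1-e)_+}\le1 .
$$

**Theorem 4.1.** *Let Assumptions 1 and 2 hold. Let $\tau,\tau'$ be any two schedules, and suppose that the per-example gradients evaluated under $\tau'$ have norm at most $G$. Then, for every step $k$ of epoch $E$,*

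$$
|\theta_k-\theta'_k|\le\rho(\tau,\tau'):=10\,G\Big(\frac{\tilde\eta^3\Lambda}{S}\sum_{e=1}^E\omega_e|\tau_e-\tau'_e|^2\Big)^{1/2}+\frac{\tilde\eta G}{S}\,\bar s_k . \tag{1}
$$

The last term vanishes at the end of an epoch if $\beta=0$. Earlier steps are covered by decreasing $E$. The proof is in Appendix A.

### 4.2 Variance throughout training

If the visiting times were continuous variables, a Euclidean Lipschitz bound would suggest a variance independent of $E$. They are integers, however. Shifting an integer variable by a small mean amount $\delta$ has mean squared cost at least $\delta$, rather than $\delta^2$. This granularity produces the square-root term below.

**Theorem 4.2.** *Let Assumptions 1–3 hold, let $k\le T$, and let $f$ be 1-Lipschitz. Then*

$$
\operatorname{Var}f(\theta_k)\le K\sigma_0^2\Big[1+h+h\sqrt{SE_*/M}\Big]. \tag{2}
$$

*More precisely, for a median $m$ of $f(\theta_k)$ and all $t\ge1$,*

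$$
\mathbb P\Big(|f(\theta_k)-m|^2>K\sigma_0^2\big[(1+h)t+h\sqrt{tSE_*/M}\big]\Big)\le2e^{-t}. \tag{3}
$$

*If $\beta=0$ and $k$ is the end of an epoch, $1+h$ may be replaced by $h$.*

The proof is in Appendix B. Taking $f(\theta)=u\cdot\theta$ for a unit vector $u$ bounds every eigenvalue of the weight covariance. The theorem also applies to a prediction or a test loss that is Lipschitz in the weights. If $\mu>0$ and one value of $G$ works for all $E$, the variance is $O(1+\mu^{-1/2})$ at all times.

For a flat direction the bound improves. Let $\lambda_u=\frac1N\sum_n\sup_\theta u^\top\nabla^2l_n(\theta)u$.

**Corollary 4.3 (Flat directions).** *Let Assumptions 1–3 hold. Suppose that on the event in Assumption 3 the evaluated gradients have components at most $G_u$ in absolute value along the unit vector $u$. Then, for $k\le T$,*

$$
\operatorname{Var}(u\cdot\theta_k)\le K\Big[\frac{\tilde\eta^2G_u^2M}{S}+\min\{1,\tilde\eta T\lambda_u\}\,h\sigma_0^2\big(1+\sqrt{SE/M}\big)\Big].
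$$

The first term has the form found in [1]. The second tends to zero with the curvature along $u$, even when other directions are sharp.

We next keep the autocorrelation of the noise but remove its discreteness. Let

$$
g_k=\nabla L(\theta_{k-1})+\delta g_k,\qquad \delta g_k=\sqrt{\tfrac{M}{M-1}}\;\mathbf C^{1/2}(\zeta_k-\bar\zeta), \tag{4}
$$

where the $\zeta_k$ are independent standard Gaussian vectors and $\bar\zeta$ is their mean over the epoch containing $k$. This noise has exactly the covariances of static reshuffling noise with equal-time covariance $\mathbf C$.

**Theorem 4.4 (Gaussian noise).** *Suppose that $0\preceq\nabla^2L\preceq\Lambda I$ and Assumption 2 holds. Under (4), for all $k$ and all 1-Lipschitz $f$,*

$$
\operatorname{Var}f(\theta_k)\le K(1+h)\,\tilde\eta^2M\,\|\mathbf C\|_{\rm op}.
$$

Both statements are proved in Appendix B.3.

### 4.3 Optimality of the bound

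In this subsection $S=1$, $\beta=0$ and $N$ is even. All losses used for the lower bounds have *static* noise: each $l_n-L$ is linear. Their noise autocorrelation is therefore exactly the one computed in [1].

Let $V$ be the supremum of $\operatorname{Var}(u\cdot\theta_k)$ over $k\le T$, unit vectors $u$, dimensions $d$, and losses satisfying Assumptions 1 and 3. Put $T_*=\min\{T,1/(\eta\mu)\}$.

**Theorem 4.5.** *If Assumption 2 holds and $h\le1$, then*

$$
c\,\eta^2G^2\Big(N+\min\Big\{h,\frac1{\log T_*}\Big\}\sqrt{T_*}\Big)\le V\le K\eta^2G^2\big(N+h\sqrt{T_*}\big). \tag{5}
$$

*If $\mu>0$, $T_*=1/(\eta\mu)$, and the second term in the left bracket exceeds $KN$, the lower bound also holds for the stationary variance at the ends of epochs. For sampling with replacement, the same supremum is at least $c\,\eta^2G^2T_*$.*

The two sides of (5) agree up to constants if $h\le1/\log T_*$. The loss attaining the lower bound depends on $T_*$. Its iterates stay close to a lattice, and the curvature that would confine them lies between the lattice points.

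Equation (5) also determines which learning rates make training reproducible. Fix $N,\Lambda,G$, let $\mu=0$, and take $\eta=T^{-p}$ with $p>0$. For large $T$, $V$ is of order $T^{-2p}+T^{1/2-3p}$. **The worst-case variance therefore vanishes exactly when $p>1/6$.** With replacement one needs $p>1/2$.

The next result concerns losses with directions sharper than $\lambda_{\rm cross}$.

**Theorem 4.6.** *Let $\mu=0$, let $h$ be sufficiently large, and let $N$ be sufficiently large depending on $h$. For any $\eta$ and $G$ there are a horizon $E\le Kh$, losses on $\mathbb R^3$ satisfying Assumptions 1–3 with $\Lambda=h/(\eta N)$, and a unit vector $u$ such that*

$$
\operatorname{Var}(u\cdot\theta_T)\ge c\,h\,\sigma_0^2 .
$$

Here the flat direction turns once per epoch. The noise sums to zero, but its projections onto the moving flat direction do not. Both theorems are proved in Appendix C.

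| Sampling or noise | Loss | Variance in units of $\eta^2G^2$ |
|---|---|---|
| with replacement | convex, worst case | at least of order $T_*$ |
| reshuffling, static noise [1] | quadratic | at most of order $N$ |
| Gaussian noise (4), $\lVert\mathbf C\rVert_{\rm op}\le G^2$ | convex | at most of order $N$ |
| reshuffling | convex, worst case | of order $N+h\sqrt{T_*}$ |

**Table 1.** Variance along one direction for $S=1$, $\beta=0$ and $h\le\min\{1,1/\log T_*\}$.

## 5. Discussion

The results separate three effects. Cancellation within an epoch sets the basic scale $\sigma_0^2$. Changes of the Hessian along the trajectory can raise the plateau by a factor of order $h$, and by no more. The discreteness of the data adds a slow growth that the Gaussian model (4) misses. For $S=1$, this last term of (2) stays below the plateau for the first $N$ epochs, and at all times if $\mu$ is at least of order $\lambda_{\rm cross}/N$.

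The results have several limits. The constant $\Lambda$ bounds the curvature of individual examples, so $h$ can be large. The bound improves on diffusion only once $E_*$ exceeds the bracket in (2). It controls each direction, and bounding the total variance in this way costs a factor $d$. We do not claim that the coefficient of the square-root term is optimal for $S>1$ or $h>1$. We make no claim about the mean of the weights or about generalization.

Convexity can be relaxed over a limited time. If $-\nu I\preceq\nabla^2l_n\preceq\Lambda I$ with $0<\nu\le\Lambda$, Theorem 4.2 holds with $E_*=E$ and with $h$ replaced by $h\exp(12\tilde\eta\nu T)$ (Appendix B.3). Longer non-convex runs are not covered.

### Conclusion

The suppression of diffusion by epochs does not depend on a quadratic loss or on static noise. Under Assumptions 1–3, the variance in every direction grows at most like the square root of time, and this exponent cannot be lowered in the worst case.

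## Appendix A. Comparison of Two Schedules

### A.1 An energy inequality

Set $z_j=\theta_j+\frac\beta{1-\beta}v_j$. The updates become

$$
z_j=z_{j-1}-\tilde\eta g_j,\qquad \theta_j=\beta\theta_{j-1}+(1-\beta)z_j,\qquad z_0=\theta_0 . \tag{A.1}
$$

Let $\gamma_i$ and $\gamma'_i$ be the per-example gradients evaluated at visit $i$ in the two runs. Define the *replayed* trajectory $(\tilde\theta,\tilde z)$ by running (A.1) with the recorded vectors $\gamma'_i$, applied at the times $\tau_i$. Put

$$
y=\theta-\tilde\theta,\qquad X=z-\tilde z,\qquad P=X-y,\qquad \Phi=|X|^2+|P|^2 .
$$

Then $\Phi_0=0$ and $|y|^2\le2\Phi$. Write $\langle\cdot\rangle_j$ for the average over the $S$ visits with $\tau_i=j$. With $d_i=\gamma_i-\gamma_i'$, equation (A.1) gives

$$
X_j=X_{j-1}-\tilde\eta\langle d\rangle_j,\qquad P_j=\beta P_{j-1}-\beta\tilde\eta\langle d\rangle_j .
$$

For a visit with $\tau_i=j$, the two points of evaluation differ by

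$$
\Delta_i=\theta_{j-1}-\theta'_{\tau'_i-1}=X_{j-1}-P_{j-1}+r_i,\qquad r_i:=\tilde\theta_{j-1}-\theta'_{\tau'_i-1}.
$$

Both gradients belong to the same example. Hence $d_i=H_i\Delta_i$ for an averaged Hessian with $\mu I\preceq H_i\preceq\Lambda I$. The dissipation $w_i=d_i\cdot\Delta_i$ satisfies

$$
|d_i|^2\le\Lambda w_i,\qquad w_i\ge\mu|\Delta_i|^2\ge\mu\big(\tfrac13|X_{j-1}|^2-|P_{j-1}|^2-|r_i|^2\big). \tag{A.2}
$$

The first inequality implies

$$
-2d_i\cdot X_{j-1}\le-2w_i+2\sqrt{\Lambda w_i}\,|P_{j-1}-r_i|\le-\tfrac32w_i+4\Lambda\big(|P_{j-1}|^2+|r_i|^2\big).
$$

By convexity of the squared norm, $|\langle d\rangle_j|^2\le\Lambda\langle w\rangle_j$ and $|P_j|^2\le\beta|P_{j-1}|^2+\tilde\eta^2|\langle d\rangle_j|^2/(1-\beta)$. Therefore

$$
\Phi_j-\Phi_{j-1}\le-\tilde\eta\Big(\frac32-\tilde\eta\Lambda-\frac{\tilde\eta\Lambda}{1-\beta}\Big)\langle w\rangle_j-(1-\beta-4\tilde\eta\Lambda)|P_{j-1}|^2+4\tilde\eta\Lambda\langle|r|^2\rangle_j .
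$$

Assumption 2 reads $\tilde\eta\Lambda\le(1-\beta)/5$. The first parenthesis is thus at least $1$, and the second is at least $\tilde\eta\Lambda$. Applying the second inequality of (A.2) to half of $\langle w\rangle_j$, and using $\mu\le\Lambda$, we obtain

$$
\Phi_j\le q\,\Phi_{j-1}-\frac{\tilde\eta}2\langle w\rangle_j+5\tilde\eta\Lambda\langle|r|^2\rangle_j . \tag{A.3}
$$

Iteration yields

$$
|y_k|^2\le10\,\tilde\eta\Lambda\sum_{j\le k}q^{k-j}\langle|r|^2\rangle_j . \tag{A.4}
$$

### A.2 The error of the replay

The sums defining $\tilde z_j$ and $z'_j$ differ in $s_j$ visits, so $|\tilde z_j-z'_j|\le\tilde\eta Gs_j/S$. By (A.1) and Jensen's inequality,

$$
|\tilde\theta_j-\theta'_j|\le\tilde\eta G\bar s_j/S . \tag{A.5}
$$

Each step of the primed run has length $|v'_j|\le\tilde\eta G$. With $m_i=|\tau_i-\tau'_i|$, it follows that

$$
\langle|r|^2\rangle_j\le2\tilde\eta^2G^2\big(\bar s_{j-1}^2/S^2+\langle m^2\rangle_j\big). \tag{A.6}
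$$

We claim that

$$
\sum_{j\text{ in epoch }e}s_j^2\le2S\,|\tau_e-\tau'_e|^2 . \tag{A.7}
$$

A visit counted by $s_j$ has $\tau_i$ and $\tau_i'$ on opposite sides of $j+\frac12$, and $m_i$ is the sum of their distances to this point. In each schedule, exactly $s_j/2$ of these visits lie on each side. A step holds only $S$ visits, so any $a$ visits on one side have total distance at least

$$
\sum_{b=1}^a\big(\lceil b/S\rceil-\tfrac12\big)\ge\frac{a^2}{2S}.
$$

Adding the four groups shows that the $m_i$ of the visits counted by $s_j$ sum to at least $s_j^2/(2S)$. Visit $i$ is counted for exactly $m_i$ values of $j$. Summing over $j$ proves (A.7).

Since $1-q\le(1-\beta)/30$, exchanging two sums gives

$$
\sum_{j\le k}q^{k-j}\bar s_{j-1}^2\le\frac{1-\beta}{q-\beta}\sum_{j\le k}q^{k-j}s_j^2\le2\sum_{j\le k}q^{k-j}s_j^2 .
$$

Also $q^{k-j}\le\omega_e$ when $j\le k$ lies in epoch $e$. With (A.6) and (A.7),

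$$
\sum_{j\le k}q^{k-j}\langle|r|^2\rangle_j\le\frac{10\,\tilde\eta^2G^2}{S}\sum_e\omega_e|\tau_e-\tau'_e|^2 .
$$

Insert this into (A.4) and use $\theta_k-\theta'_k=y_k+(\tilde\theta_k-\theta'_k)$ together with (A.5). This proves Theorem 4.1. ∎

## Appendix B. Variance Calculation

### B.1 Coupling of schedules

**Lemma B.1.** *Let $A$ be a set of schedules with $\mathbb P(A)\ge e^{-t}$, and let $0\le\omega_e\le1$. A uniform schedule $\tau$ can be coupled to a schedule $\tau'\in A$ so that*

$$
\mathbb E\sum_e\omega_e|\tau_e-\tau'_e|^2\le K\Big(M^2t+M\sqrt{Nt\textstyle\sum_e\omega_e^2}\Big),\qquad \mathbb E s_j^2\le KN(1+t)\ \text{ for all }j .
$$

*Proof.* Give each visit an independent uniform label $U_i\in[0,1]$. Sorting the labels within each epoch and cutting the list into batches produces a uniform schedule. We construct labels $U'$ whose law is that of $U$ conditioned on $A$.

**Step 1: the coupling.** Treat the visits one after another. Let $f_i$ be the conditional density of $U'_i$ given the earlier primed labels. Put $\mathcal H_i=\int f_i\log f_i$ and $\delta_i=\sqrt{\mathcal H_i/2}$. The chain rule for relative entropy gives $\mathbb E\sum_i\mathcal H_i\le t$. By Pinsker's inequality, the probabilities of any set under $f_i$ and under the uniform law differ by at most $\delta_i$.

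Divide $[0,1]$ into $M$ equal cells. Draw $U_i$ independently of the past, and then draw a fresh point $W_i$ uniformly in the cell of $U_i$. Choose the cell of $U_i'$ as the one containing the $W_i$-quantile of $f_i$. Within that cell, give $U_i'$ its conditional law under $f_i$. If the two cells agree, use a maximal coupling with $U_i$. Otherwise draw $U_i'$ independently.

Given its cell, $U_i$ is uniform and independent of $W_i$. Hence $U'_i$ has density $f_i$. Moreover,

$$
|U_i'-U_i|\le\delta_i+2/M .
$$

Let $p_i$ be the probability that $U_i'\ne U_i$, given the earlier primed labels and all unprimed labels. The cells can differ only if $W_i$ is within $\delta_i$ of an end of its cell, which has probability at most $2M\delta_i$. If they agree, let $\bar f$ be the mean of $f_i$ on the cell. The maximal coupling fails with probability

$$
(1-f_i(U_i)/\bar f)_+\le(1-f_i(U_i))_++(\bar f-1)_+\le(1-f_i(U_i))_++M\delta_i .
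$$

Thus $p_i\le3M\delta_i+(1-f_i(U_i))_+$. Since $(1-x)_+^2\le2(x\log x-x+1)$, we get

$$
\sum_i\mathbb Ep_i^2\le13M^2t . \tag{B.1}
$$

**Step 2: visiting times.** Fix an epoch and number its steps from $1$ to $M$. Define

$$
F(x)=\big\lceil\#\{n:U_n\le x\}/S\big\rceil ,
$$

so that $\tau_n=F(U_n)$. The function $F$ is nondecreasing. By the rearrangement inequality, $\tau'_e$ is therefore a nearest admissible vector of visiting times to $(F(U'_n))_n$. The triangle inequality gives

$$
|\tau_e-\tau_e'|^2\le4\sum_n\big(F(U_n)-F(U_n')\big)^2 .
$$

Let

$$
Z_n=\sup_{x\ge0}\Big(\frac1S\#\{n'\ne n:|U_{n'}-U_n|\le x\}-4Mx\Big)\ge0 .
$$

Given $U_n$, the count at $x=b/M$ is binomial with mean at most $2Sb$. The expectation of $\exp(\text{count}/S)$ is thus at most $\exp(2Sb(e^{1/S}-1))\le e^{3.5b}$. Splitting the supremum into the intervals $[(b-1)/M,b/M]$ shows that

$$
\mathbb Ee^{Z_n}\le\sum_{b\ge1}e^{3.5b-4(b-1)}\le K .
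$$

By the definition of $Z_n$ and the bound on $|U_n'-U_n|$,

$$
|F(U_n)-F(U'_n)|\le4M\delta_n+(10+Z_n)\mathbf 1\{U_n'\ne U_n\}.
$$

The $Z_i$ depend only on the unprimed labels. Writing $\omega_i$ for the weight of the epoch of visit $i$, we obtain

$$
\mathbb E\sum_e\omega_e|\tau_e-\tau_e'|^2\le KM^2t+8\sum_i\omega_i\,\mathbb E\big[(10+Z_i)^2p_i\big].
$$

The Cauchy–Schwarz inequality and (B.1) prove the first claim.

**Step 3: crossings.** Let $j$ be a step of the fixed epoch. Define $I=\{n:U_n\le j/M\}$, and define $I'$ in the same way from $U'$. The set of examples visited by step $j$ differs from $I$ in $\big||I|-jS\big|$ elements, and likewise in the primed run. Hence

$$
s_j\le2\big||I|-jS\big|+2|I\triangle I'| .
$$

The binomial variable $|I|$ has mean $jS$ and variance at most $N/4$. Since $j/M$ is a cell boundary, $n\in I\triangle I'$ requires $W_n$ to lie between $j/M$ and $\int_0^{j/M}f_n$. Given the past, this has probability $\pi_n\le\delta_n$. Splitting $|I\triangle I'|$ into $\sum_n\pi_n$ and a martingale gives

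$$
\mathbb E|I\triangle I'|^2\le2\,\mathbb E\Big(\sum_n\delta_n\Big)^2+2N\le Nt+2N .
$$

This proves the second claim. ∎

### B.2 Proof of Theorem 4.2

By decreasing $E$, we may assume that $k$ lies in the last epoch. The function $\rho$ in (1) is symmetric and satisfies the triangle inequality. Its weights obey

$$
\sum_e\omega_e^2\le\min\Big\{E,\;1+\frac1{1-q^{2M}}\Big\}\le3E_* .
$$

For $t\ge1$ and $\mathbb P(A)\ge e^{-t}$, Lemma B.1 therefore gives

$$
\mathbb E\min_{\tau'\in A}\rho(\tau,\tau')\le R(t),\qquad R(t)^2=K\sigma_0^2\big[(1+h)t+h\sqrt{tSE_*/M}\big].
$$

Let $A$ be the set of schedules for which $f(\theta_k)\le m$ and the gradient bound holds. By Assumption 3, $\mathbb P(A)\ge1/4>e^{-2}$. Let

$$
B=\{f(\theta_k)>m+R(2)+R(t)\}.
$$

Suppose that $\mathbb P(B)\ge e^{-t}$. Then some schedule has distances to $A$ and $B$ that sum to at most $R(2)+R(t)$. Some element of $B$ is therefore within this distance of an element of $A$, which contradicts Theorem 4.1.

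Thus $\mathbb P(B)<e^{-t}$. Applying the same argument to $-f$ proves (3). Since $R(t)^2\le tR(1)^2$, integration gives (2). If $\beta=0$ and $k$ ends an epoch, then $\bar s_k=0$, which removes the $1$ in $1+h$. ∎

### B.3 Variants

**Flat directions.** Use Appendix A with $\mu=0$. Summing (A.3) gives $\sum_{j\le k}\langle w\rangle_j\le10\Lambda\sum_{j\le k}\langle|r|^2\rangle_j$. Also $(u\cdot d_i)^2\le(u^\top H_iu)\,w_i$, and the factors $u^\top H_iu$ sum to at most $EN\lambda_u$. By Cauchy–Schwarz,

$$
\max_{j\le k}(u\cdot X_j)^2\le\tilde\eta T\lambda_u\cdot10\,\tilde\eta\Lambda\sum_{j\le k}\langle|r|^2\rangle_j .
$$

By (A.1), $y_k$ is a convex combination of $X_0,\dots,X_k$. Along $u$, the bound (A.4) thus improves by the factor $\min\{1,\tilde\eta T\lambda_u\}$, and (A.5) holds with $G_u$ in place of $G$. Repeating Appendix B.2 proves Corollary 4.3. ∎

**Gaussian noise.** Compare two inputs $\zeta$ and $\zeta'$. Define the replay by using $\nabla L(\theta'_{j-1})+\delta g_j$ at step $j$. Appendix A.1 applies with one visit per step, $q=1$ and $r_j=\tilde\theta_{j-1}-\theta'_{j-1}$. The noise sums to zero over each epoch, so for $j$ in epoch $e$,

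$$
|\tilde z_j-z_j'|^2\le2\tilde\eta^2M\|\mathbf C\|_{\rm op}\sum_{j'\text{ in epoch }e}|\zeta_{j'}-\zeta'_{j'}|^2 .
$$

By (A.1) and Jensen's inequality, $|\tilde\theta_k-\theta_k'|^2\le2\tilde\eta^2M\|\mathbf C\|_{\rm op}|\zeta-\zeta'|^2$, and $\sum_j|r_j|^2$ is at most $M$ times this bound. With (A.4),

$$
|\theta_k-\theta_k'|^2\le K(1+h)\tilde\eta^2M\|\mathbf C\|_{\rm op}|\zeta-\zeta'|^2 .
$$

The Gaussian Poincaré inequality bounds the variance by the squared Lipschitz constant. This proves Theorem 4.4. ∎

**Negative curvature.** If $-\nu I\preceq H_i\preceq\Lambda I$, then $|d_i|^2\le\Lambda w_i^+$ with $w_i^+=w_i+2\nu|\Delta_i|^2$. Using $w_i^+$ in Appendix A.1 adds the term

$$
4\tilde\eta\nu\langle|\Delta|^2\rangle_j\le12\tilde\eta\nu\big(\Phi_{j-1}+\langle|r|^2\rangle_j\big).
$$

Hence $\Phi_j\le(1+12\tilde\eta\nu)\Phi_{j-1}+16\tilde\eta\Lambda\langle|r|^2\rangle_j$. Up to a constant, (A.4) holds with $q=1$ and an extra factor $\exp(12\tilde\eta\nu T)$. The rest of the proof is unchanged.

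## Appendix C. Lower Bounds

Notation in this appendix is local to each construction. The upper bound in (5) follows from (2), because $\eta\mu N\le h\le1$ implies $NE_*\le2T_*$.

### C.1 The one-epoch term

In one dimension, take $\theta_0=0$ and $l_n=\frac\mu2\theta^2\pm\frac G2\theta$, using each sign $N/2$ times. By induction $|\mu\theta_k|\le G/2$, so Assumption 3 holds.

We have $\theta_{N/2}=\frac{\eta G}2\sum_{j\le N}c_j\varepsilon_j$, where the $\varepsilon_j$ are shuffled balanced signs, $c_j\in[\frac12,1]$ for $j\le N/2$, and $c_j=0$ otherwise. Its variance is

$$
\frac{\eta^2G^2}4\,\frac N{N-1}\sum_j(c_j-\bar c)^2\ge\frac{\eta^2G^2N}{64}.
$$

With replacement, the same losses give $\operatorname{Var}\theta_T=\frac{\eta^2G^2}4\sum_{j<T}(1-\eta\mu)^{2j}\ge c\,\eta^2G^2T_*$.

### C.2 The square-root term

Let $T_0$ be the largest multiple of $N$ not exceeding $T_*$. Put $h'=c_1\min\{h,1/\log T_0\}$ for a small absolute constant $c_1$. By Appendix C.1, we may assume that $h'\sqrt{T_0}\ge K_1N$ for a large absolute constant $K_1$. We construct losses with variance at least $c\,\eta^2G^2h'\sqrt{T_0}$.

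**The losses.** Set

$$
m=\frac N2,\qquad a=\frac{\eta G}2,\qquad \kappa=\frac{h'}{\eta N},\qquad b=\frac{\kappa a}{12}.
$$

Choose an even convex $C^2$ function $\psi$ with $\psi'=0$ on $[0,a/3]$, with $\psi'=b$ on $[2a/3,\infty)$, and with $\psi''\le4b/a$. Let $0<\epsilon\le m^{-1/2}$, to be fixed below. The weights are $(x,w)\in\mathbb R\times\mathbb R^m$ and start at zero. The examples form $m$ pairs:

$$
l_{n,\pm}(x,w)=\frac\mu2x^2+\frac\kappa2|w|^2+\sum_{i=1}^m\psi(w_i+\epsilon x)\mp\frac G2w_n .
$$

We have $\eta\mu\le1/T_0\le\eta\kappa$. The Hessians thus lie between $\mu I$ and $\frac53\kappa I\preceq\Lambda I$.

Let $B_{i,k}\in\{-a,0,a\}$ be $a$ times the sum of the signs of the members of pair $i$ visited so far in the current epoch. Solving the recursion for $w_i-B_i$ gives

$$
w_{i,k}-B_{i,k}=-\sum_{j<k}\eta\kappa(1-\eta\kappa)^{k-1-j}\Big(B_{i,j}+\frac{\psi'(w_{i,j}+\epsilon x_j)}\kappa\Big). \tag{C.1}
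$$

Hence $|w_{i,k}|\le3a$. Similarly, $|\mu x_k|\le\epsilon mb$. Every evaluated gradient therefore has norm at most $G/2+2h'G\le G$, for all schedules and all times. The law of $x_k$ is symmetric, because exchanging the members of all pairs negates the trajectory.

**The iterates stay near the lattice.** The $\psi'$ terms contribute at most $a/12$ to (C.1). The contributions of the $B$ terms from different epochs are independent and symmetric. Their squared bounds sum to at most

$$
h'^2a^2\Big(1+\frac1{1-e^{-2h'}}\Big)\le h'a^2 .
$$

By Hoeffding's inequality, their total exceeds $a/12$ in absolute value with probability at most $2e^{-1/(288h')}$.

Fix a multiple $k_0$ of $N$. Except with probability $T_0^2e^{-1/(288h')}$, we have

$$
|w_{i,k}-B_{i,k}|\le a/6\qquad\text{for all }i\text{ and all }k_0\le k<k_0+T_0 . \tag{C.2}
$$

The exceptional probability can be made arbitrarily small by the choice of $c_1$.

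Suppose that (C.2) holds. As long as $|\epsilon x|\le a/6$, we have $\psi'(w_i+\epsilon x)=bB_i/a$. During that time,

$$
x_{k_0+j}=(1-\eta\mu)^jx_{k_0}+\hat x_j,\qquad \hat x_j=-\frac{\eta\epsilon b}a\sum_{r<j}(1-\eta\mu)^{j-1-r}\sum_iB_{i,k_0+r}. \tag{C.3}
$$

The process $\hat x$ is independent of $x_{k_0}$. For $j\le T_0$, all discount factors lie in $[\frac14,1]$.

**The walk spreads.** Put $R=\eta\epsilon bN\sqrt{T_0/2}$. Condition on the two steps occupied by each pair in each epoch. Then $\hat x_{T_0}$ is a sum of $T_0/2$ independent signs. A pair whose steps are $\ell$ apart has a coefficient between $\eta\epsilon b\ell/4$ and $\eta\epsilon b\ell$. Since $\ell\le N$ and $\mathbb E\ell\ge N/3$,

$$
\mathbb E\hat x_{T_0}^2\ge R^2/144,\qquad \mathbb E\hat x_{T_0}^4\le3R^4 .
$$

The Paley–Zygmund inequality gives $\mathbb P(|\hat x_{T_0}|\ge R/24)\ge p_0$ for an absolute constant $p_0>0$.

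At the ends of epochs, $(1-\eta\mu)^{-j}\hat x_j$ is a martingale with second moment at most $16R^2$. Within an epoch, $|\hat x|$ increases by at most $\eta\epsilon bmN\le R$. By Kolmogorov's inequality, there is an absolute constant $K_2$ such that

$$
\mathbb P\Big(\max_{j\le T_0}|\hat x_j|>(K_2-1)R\Big)\le p_0/8 .
$$

Now choose $\epsilon$ so that $\epsilon K_2R=a/6$. This means

$$
\epsilon^2=\frac2{K_2h'\sqrt{T_0/2}},\qquad R^2=\frac{a^2h'\sqrt{T_0/2}}{72K_2}.
$$

The requirement $m\epsilon^2\le1$ holds if $K_1$ is large. Choose $c_1$ so that (C.2) fails with probability at most $p_0/8$.

If $|x_{k_0}|\le R/48$ and neither exceptional event occurs, induction shows that (C.3) holds for all $j\le T_0$. Consequently,

$$
\mathbb P\big(|x_{k_0+T_0}|\ge R/48\big)\ge\frac{7p_0}8\,\mathbb P\big(|x_{k_0}|\le R/48\big)-\frac{p_0}8 . \tag{C.4}
$$

Taking $k_0=0$ and using symmetry gives $\operatorname{Var}x_{T_0}\ge cR^2$, which proves (5).

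For general $k_0$, (C.4) shows that the variance is at least $cR^2$ at one of the times $k_0$ and $k_0+T_0$. If $\mu>0$, the epoch maps are independent, identically distributed strict contractions, and the iterates are bounded. The variance at the ends of epochs therefore converges to its stationary value, which must be at least $cR^2$. This completes the proof of Theorem 4.5. ∎

### C.3 A turning valley

By rescaling the weights and the losses, assume that $\eta=1$ and $G=2$. Let $n(t)=(\cos2\pi t,\sin2\pi t)$ and $n^\perp=n'/(2\pi)$.

Mollifying the maximum gives a smooth convex function $\chi$ on $\mathbb R^2$ that is nondecreasing in both arguments and equals their maximum when they differ by at least $1$. For $y\in\mathbb R^2$ and a radius $R$, define

$$
Q(t,y)=R^2\,\chi\Big(\frac{(n(t)\cdot y)^2}{2R^2},\ \frac{|y|^2}{R^2}-2\Big).
$$

This function equals $\frac12(n(t)\cdot y)^2$ for $|y|\le R$ and does not depend on $t$ for $|y|\ge\sqrt6R$. It satisfies $0\preceq\nabla_y^2Q\preceq K_0I$ with $K_0$ independent of $R$. Put $h'=h/(2K_0)$. On $(x,w)\in\mathbb R\times\mathbb R^2$, starting at zero, use $N/2$ copies of each of

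$$
l_\pm(x,w)=-x+h'Q\Big(\frac xN,\frac w{\sqrt N}\Big)+\frac\nu2\big(x^2+|w|^2\big)\mp w_1 .
$$

The second derivatives of the $Q$ term that involve $x$ are uniformly $O(N^{-3/2})$ for fixed $h$ and $R$. We can thus choose $\nu=O(N^{-3/2})$ so that $l_\pm$ is convex. For large $N$ its Hessian is at most $(h/N)I$, and Assumptions 1 and 2 hold.

Over a fixed number $E$ of epochs, $x_k/N=k/N+O(N^{-1/2})$. Partial sums of shuffled balanced signs, divided by $\sqrt N$, converge weakly to a standard Brownian bridge [18, §24]. By Grönwall's inequality, $w_{\lfloor Nt\rfloor}/\sqrt N$ converges weakly on $[0,E]$ to the solution of

$$
dy=-h'\nabla_yQ(t,y)\,dt+(1,0)^\top dB,
$$

where $B$ consists of one independent bridge per epoch. Until $|y|$ reaches $R$, this solution equals the centered Gaussian process $\hat y$ with drift $-h'nn^\top\hat y$.

For large $h'$, let $r$ be the smaller root of $r(h'-r)=4\pi^2$, so that $4\pi^2\le rh'\le8\pi^2$. Direct substitution shows that

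$$
p(t)=e^{r(t-E)}\,\frac{n^\perp(t)-\frac r{2\pi}n(t)}{\sqrt{1+r^2/(4\pi^2)}}
$$

solves $p'=h'nn^\top p$. With the unit vector $u=p(E)$, it follows that $u\cdot\hat y(E)=\int_0^Ep_1\,dB$. Here $p_1(t)=e^{r(t-E)}\cos(2\pi t+\varphi)$ for some phase $\varphi$. Taking $E=\lceil1/r\rceil$ gives

$$
\operatorname{Var}\big(u\cdot\hat y(E)\big)=\sum_{j=1}^E\Big[\int_{j-1}^jp_1^2-\Big(\int_{j-1}^jp_1\Big)^2\Big]=\sum_{j=1}^Ee^{2r(j-E)}\big(\tfrac12+O(r)\big)\ge ch .
$$

Choose $R$ so that $\max_{t\le E}|\hat y(t)|<R$ with probability at least $0.99$. For large $N$, each of the events $\pm u\cdot w_T>\sqrt{chN}$ then has probability at least $0.1$. Also, with probability at least $3/4$, we have $|w_k|\le R\sqrt N$ for all $k\le T$. On that event every evaluated gradient has norm $\sqrt2+o(1)\le G$, so Assumption 3 holds. This proves Theorem 4.6. ∎
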